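# On the sets that are Fréchet subdifferentials of a difference of two convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $g,h$ be continuous convex functions on a Banach space. Amahroq, Penot and Syam proved that the Fréchet subdifferential of $g-h$ at $\bar x$ is the star-difference of $\partial g(\bar x)$ and $\partial h(\bar x)$ when $\partial h$ is gap-continuous at $\bar x$. We ask which sets can occur without that hypothesis. Given $h$ and $\partial g(\bar x)$, we determine them when the star-difference is norm separable, and also when the excess of $\partial g(\bar x)$ over $\partial h(\bar x)$ is less than a "weak gap" of $h$. In an infinite dimensional weakly compactly generated space, every closed convex subset of every such star-difference occurs if, and only if, the dual is weakly Lindelöf. On $\ell_2$, a single pair $g,h$ produces along a line all the nonempty closed convex subsets of a ball of codimension one, while the star-difference remains equal to that ball. We also find the exact condition on $h$ under which the interiority test for sharp minimizers is valid for all $g$.

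**Mathematics Subject Classifications (2020):** 49J52, 46B20, 46B26, 90C26

**Keywords:** d.c. function, Fréchet subdifferential, gap-continuity, sharp minimizer, star-difference, weakly Lindelöf space.

## 1 Introduction.

Optimality conditions for a d.c. function $f=g-h$ are most useful when they can be read from the subdifferentials of the convex functions $g$ and $h$. For continuous $g,h$ on a Banach space $E$, the Fréchet subdifferential of $f$ satisfies
$$\partial^F f(\bar x)\subset \partial g(\bar x)\boxminus\partial h(\bar x),\qquad\text{where } A\boxminus D:=\{x^*: x^*+D\subset A\}. \tag{1.1}$$
Amahroq, Penot and Syam [1, Cor. 3.2] proved that equality holds if $\partial h$ is gap-continuous at $\bar x$ in the sense of [14]. Under the same hypothesis they showed that $0\in\operatorname{int}\partial^Ff(\bar x)$ makes $\bar x$ a local sharp minimizer [1, Cor. 6.1]. Boţ and Nechita [4] and Penot [15] later studied such formulas for the directional subdifferential.

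The closest negative results we know concern Gâteaux and Fréchet differentiability. Borwein and Fabian [2] showed that these notions differ for some continuous convex function on every infinite dimensional space. Matoušek and Matoušková [12] built a norm on $\ell_2$ for which they differ outside an Aronszajn null set. With $g=0$, such examples make the left side of (1.1) empty and the right side a singleton. They leave room for weaker forms of the formula, such as equality up to weak* closure whenever the left side is nonempty.

Our aim is to rule out such improvements by describing the sets which can stand on the left of (1.1). In Sections 3 and 4 we fix $h$ and the set $\partial g(\bar x)$ and let $g$ vary. Theorem 3.1 gives a complete description when the star-difference is norm separable. Theorem 4.1 needs no separability, but assumes that the excess of $\partial g(\bar x)$ over $\partial h(\bar x)$ is below a threshold attached to $h$. Then any subset of the star-difference which is the Fréchet subdifferential of *some* function is obtained with a convex $g$. The threshold is optimal whenever $E$ has an infinite dimensional subspace with separable dual.

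In Section 5 we let $h$ vary too. If $E$ is infinite dimensional and is reflexive or has a separable dual, (1.1) turns out to be the only relation between the three sets. Among infinite dimensional weakly compactly generated spaces, this happens exactly when $E^*$ is weakly Lindelöf. Section 6 contains the universal example announced in the abstract, and Section 7 deals with sharp minimizers. We do not obtain a full description for nonseparable star-differences in spaces such as $\ell_1$, where we show that further constraints appear.

## 2 Preliminaries.

Throughout, $E\ne\{0\}$ is a real Banach space, and $B$, $B^*$ are the closed unit balls of $E$, $E^*$. Topological terms refer to the norm unless otherwise stated. We write $\sigma_S$ for the support function of a set $S$, with $\sup\emptyset=-\infty$ and $d(\cdot,\emptyset)=+\infty$.

All functions are normalized so that $\bar x=0$ and they vanish at $0$. The *Fréchet subdifferential* $\partial^Ff(0)$ is then the closed convex set of those $x^*\in E^*$ such that
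$$\limsup_n\big(\langle x^*,u_n\rangle-f(r_nu_n)/r_n\big)\le0\quad\text{for all bounded }(u_n)\text{ and all } r_n\to0_+ . \tag{2.1}$$
The point $0$ is a *local sharp minimizer* of $f$ if $f\ge c\|\cdot\|$ near $0$ for some $c>0$. This implies $0\in\operatorname{int}\partial^Ff(0)$. For a nonempty weak* compact convex set $S$, separation gives
$$d(x^*,S)=\sup_{u\in B}\big(\langle x^*,u\rangle-\sigma_S(u)\big). \tag{2.2}$$

We use the following standing notation. The function $h:E\to\mathbb R$ is continuous and convex, and $L>0$ is a Lipschitz constant of $h$ on an open ball $U$ centered at $0$. The set $A\subset E^*$ is nonempty, weak* compact and convex. We put
$$D:=\partial h(0),\quad q:=\sigma_D=h'(0;\cdot),\quad \Delta:=h-q\ge0,\quad p:=\sigma_A,$$
$$K:=A\boxminus D=\{x^*:x^*\le p-q\},$$
$$\mathcal R(h,A):=\{\partial^F(g-h)(0): g:E\to\mathbb R\text{ continuous and convex},\ \partial g(0)=A\}.$$
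Each such $g$ satisfies $g\geq p$, and $g-h$ has directional derivative $p-q$ at $0$. The latter fact gives (1.1).

**Definition 2.1** *The gap of $h$ at $0$ is*
$$\gamma(h):=\limsup_{x\to0}\ \inf\{\|v-d\|:v\in\partial h(x),\ d\in D\}.$$
*The weak gap $\omega(h)$ is the supremum of $\limsup_n\Delta(r_ne_n)/r_n$ over all $r_n\to0_+$ and all weakly null sequences $(e_n)$ in $B$.*

Gap-continuity of $\partial h$ at $0$ means $\gamma(h)=0$. Part (a) of the next lemma is a quantitative form of an observation going back to Gregory [8].

**Lemma 2.1** *(a) One has $\gamma(h)=\limsup_{x\to0}\Delta(x)/\|x\|$. In particular $\omega(h)\le\gamma(h)$.*

*(b) If $D$ is compact and $E$ does not contain $\ell_1$, then $\omega(h)\ge\gamma(h)/2$.*

**Proof.** (a) Let $\beta$ denote the upper limit. For $v\in\partial h(x)$ and $d\in D$ we have $\Delta(x)\le\langle v-d,x\rangle$, so $\beta\le\gamma(h)$. Given $\beta'>\beta$, choose $r>0$ with $\Delta\le\beta' r$ on $rB$. If $x\in U$ and $v\in\partial h(x)$, then $v\le h+2L\|x\|$ on $E$. By (2.2), $d(v,D)\le\beta'+2L\|x\|/r$, whence $\gamma(h)\le\beta'$.

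(b) Take unit vectors $u_n$ and $r_n\to0_+$ with $\Delta(r_nu_n)/r_n\to\gamma(h)$. By Rosenthal's theorem [6] we may assume that $(u_n)$ is weakly Cauchy. For each $m$ choose $n=n(m)>m$ with $h(2r_nu_m)/(2r_n)\le q(u_m)+1/m$, and set $e_m:=(u_n-u_m)/2$. Convexity gives
$$\frac{h(r_nu_n)}{r_n}\le 2\,\frac{h(4r_ne_m)}{4r_n}+q(u_m)+\frac1m .$$
The sequence $(e_m)$ is weakly null, so it tends to $0$ uniformly on $D$. Thus $q(e_m)\to0$ and $q(u_{n(m)})-q(u_m)\to0$, and we get $\gamma(h)\le2\omega(h)$. □

**Remark.** Equality holds in (1.1) for every $g$ if, and only if, $\gamma(h)=0$. Sufficiency, which is the result of [1], follows from $g-h\ge p-q-\Delta$. For necessity take $g=q$.

## 3 Separable star-differences.

Our main tool cuts $h$ into convex layers, each of which is active at only one of a sequence of chosen scales. The function $g$ is then assembled layer by layer.

**Lemma 3.1** *For each $j\ge1$, let $\mathcal X_j$ be a family of finite subsets of $E$ such that every neighborhood of $0$ contains a member of $\mathcal X_j$. One can choose $X_j\in\mathcal X_j$ with the following property. For any functions $\phi_j:K\to[0,1]$ there is a Lipschitzian convex function $g$ with $g(0)=0$ and $\partial g(0)=A$ such that $f:=g-h$ satisfies:*

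*(a) if $x^*\in K$ and $\phi_j(x^*)\to0$, then $x^*\in\partial^Ff(0)$;*

*(b) for all $j$, all $x\in X_j$ and all $y\in E$,*
$$f(y)\le\max\Big\{p(y)-h(y)+\frac{\|x\|}{j}+2L\|y-x\|,\ \sup_{z^*\in K,\ \phi_j(z^*)<1}\big(\langle z^*,y\rangle-\phi_j(z^*)\Delta(y)\big)\Big\}.$$

**Proof.** The conjugate $h^*$ is nonnegative and vanishes exactly on $D$. Put $t_1=1$. Given $t_j$, choose $X_j\in\mathcal X_j$ such that $2L\|x\|\le t_j$ on $X_j$. Then choose $s>0$, and after it $t_{j+1}\in(0,t_j/2]$, so small that
$$\big(h(sx)+t_{j+1}\big)/s\le q(x)+\|x\|/j\qquad\text{for all } x\in X_j\setminus\{0\}. \tag{3.1}$$
Define the layers
$$h_j:=\max\Big\{q,\ \sup\{v-h^*(v):v\in LB^*,\ t_{j+1}\le h^*(v)<t_j\}\Big\}.$$
They are convex and $L$-Lipschitzian, and $q\le h_j\le h$. We need two of their properties.

First, let $x\in U$ with $2L\|x\|<t_m$, and let $v\in\partial h(x)$. Then $v\in LB^*$ and $h^*(v)=\langle v,x\rangle-h(x)<t_m$. If $h^*(v)=0$ then $h(x)=q(x)$. Hence in all cases
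$$h(x)=h_j(x)\quad\text{for some } j\ge m. \tag{3.2}$$

Second, let $x\in X_j\setminus\{0\}$, let $i\ne j$, and let $v$ enter the definition of $h_i$. If $i<j$, then $\langle v,x\rangle-h^*(v)\le L\|x\|-t_j\le q(x)$. If $i>j$, then $\langle v,x\rangle\le (h(sx)+h^*(v))/s$ and (3.1) applies. So $h_i(x)\le q(x)+\|x\|/j$, which also holds for $x=0$. Therefore
$$h_i(y)\le q(y)+\|x\|/j+2L\|y-x\|\qquad(x\in X_j,\ y\in E,\ i\ne j). \tag{3.3}$$

Now set
$$g:=\max\Big\{p,\ \sup_{j\ge1,\ z^*\in K}\big[z^*+(1-\phi_j(z^*))h_j+\phi_j(z^*)q\big]\Big\}.$$
This is a supremum of equi-Lipschitzian convex functions vanishing at $0$. Since $z^*+q\le p$ for $z^*\in K$, we have $p\le g\le p+\Delta$. Hence $g'(0;\cdot)=p$, that is, $\partial g(0)=A$.

For $x$ and $j$ as in (3.2) and $x^*\in K$ we obtain
$$f(x)\ge\langle x^*,x\rangle-\phi_j(x^*)\Delta(x)\ge\langle x^*,x\rangle-2L\|x\|\sup_{i\ge m}\phi_i(x^*).$$
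This proves (a).

For (b), by (3.3) the terms of $g(y)$ with index $i\neq j$ are at most $p(y)+\|x\|/j+2L\|y-x\|$. A term with index $j$ is at most $\langle z^*,y\rangle+h(y)-\phi_j(z^*)\Delta(y)$, and it is at most $p(y)$ when $\phi_j(z^*)=1$. □

**Theorem 3.1** *Suppose $K$ is separable. A subset $C$ of $K$ belongs to $\mathcal R(h,A)$ if, and only if, for every $x^*\in K\setminus C$ there are $\alpha\in\mathbb R$, a bounded sequence $(u_n)$ and $r_n\to0_+$ such that*
$$(p-h)(r_nu_n)\le\alpha r_n\ \ \forall n,\qquad\limsup_n\langle c,u_n\rangle\le\alpha\ \ \forall c\in C,\qquad\liminf_n\langle x^*,u_n\rangle>\alpha. \tag{3.4}$$

**Proof.** Let $C=\partial^Ff(0)$ with $f=g-h$ and $\partial g(0)=A$, and let $x^*\notin C$. By (2.1), after passing to a subsequence, we find $(u_n)$, $(r_n)$ and $\alpha<\lim_n\langle x^*,u_n\rangle$ with $f(r_nu_n)\le\alpha r_n$. The first two conditions in (3.4) follow from $g\ge p$ and (2.1).

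Conversely, if $C=K$, apply Lemma 3.1 with $\phi_j=0$ and arbitrary families. Otherwise, note that the last condition in (3.4) defines an open set of functionals $x^*$. As $K$ is separable, countably many systems $(\alpha_k,(u^k_n),(r^k_n))$ serve for all $x^*\in K\setminus C$. Let the sequence $(k(j))$ take each of the values $k$ infinitely often. Let $(P_j)$ be an increasing sequence of finite subsets of $C$ whose union is dense in $C$.

Let $\mathcal X_j$ consist of the singletons $\{r_n^ku_n^k\}$ with $k=k(j)$, $n\ge j$ and $\sigma_{P_j}(u_n^k)\le\alpha_k+1/j$. Apply Lemma 3.1 with $\phi_j=0$ on $P_j$ and $\phi_j=1$ elsewhere. Since $\partial^Ff(0)$ is closed, (a) gives $C\subset\partial^Ff(0)$. At the point $r_n^ku_n^k$ of $X_j$, (b) gives
$$f(r_n^ku_n^k)/r_n^k\le\alpha_k+(1+\|u_n^k\|)/j .$$
Let $j\to\infty$ with $k(j)=k$ fixed. By (2.1), no $x^*$ served by the $k$-th system lies in $\partial^Ff(0)$. Together with (1.1), this yields $\partial^Ff(0)=C$. □

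When $E^*$ is separable the criterion takes a closed form. It uses a weak directional derivative, as in the classical description of Fréchet normals in reflexive spaces [13, Thm. 1.10]. For $\xi\in E^{**}$, let $\mu(\xi)$ be the infimum of $\liminf_n(p-h)(r_nu_n)/r_n$ over all $r_n\to0_+$ and all sequences $(u_n)$ in $E$ which weak* converge to $\xi$.

**Corollary 3.1** *If $E^*$ is separable, then $C\in\mathcal R(h,A)$ if, and only if,*
$$C=\{x^*\in K:\ \langle\xi,x^*\rangle\le\max(\mu(\xi),\sigma_C(\xi))\ \text{ for all }\xi\in E^{**}\}.$$

**Proof.** Conditions (3.4) pass to subsequences, so $(u_n)$ may be assumed weak* convergent in $E^{**}$. They can therefore be met exactly when $\max(\mu(\xi),\sigma_C(\xi))<\langle\xi,x^*\rangle$ for some $\xi$. □

## 4 Admissible sets and the weak gap.

Without separability there is a restriction which has nothing to do with d.c. functions.

**Definition 4.1** *A subset $C$ of $E^*$ is admissible if there are weak\* compact convex sets $Q_{k,n}$, possibly empty and increasing in $n$, such that*
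$$C=\bigcap_{k\ge1}\operatorname{cl}\bigcup_{n\ge1}Q_{k,n}.$$

Weak* compact convex sets and separable closed convex sets are clearly admissible.

**Lemma 4.1** *The Fréchet subdifferential of any function is admissible. Every admissible set is a $K_{\sigma\delta}$ set for the weak\* topology.*

**Proof.** Take $Q_{k,n}:=\{x^*\in nB^*:x^*\le f+\|\cdot\|/k\text{ on }n^{-1}B\}$. The union over $n$ contains $\partial^Ff(0)$. Every $x^*$ in the closure of this union satisfies $\liminf_{x\to0}(f(x)-\langle x^*,x\rangle)/\|x\|\ge-1/k$. This proves the first assertion. For the second, write $C=\bigcap_{k,l}\bigcup_n(Q_{k,n}+l^{-1}B^*)$. □

**Proposition 4.1** *Let $0\le\rho<\beta$, let $A\subset D+\rho B^*$, and let $C\subset K$ be admissible. Let $r_n\to0_+$, and let $T_n\subset B$ be nonempty finite sets with $\Delta(r_ne)\ge\beta r_n$ for all $e\in T_n$. Suppose that $m_n(x^*):=\max_{e\in T_n}\langle x^*,e\rangle$ satisfies*
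$$m_n(x^*)\to0\ \text{ for }x^*\in C,\qquad\liminf_nm_n(x^*)\ge0\ \text{ for }x^*\in K.$$
*Then there is a Lipschitzian convex $g$ with $\partial g(0)=A$ and $\partial^F(g-h)(0)=C$, such that $0$ is not a local minimizer of $g-h$.*

**Proof.** We have $p-q\le\rho\|\cdot\|$, so $K\subset\rho B^*$. Apply Lemma 3.1 to $\mathcal X_j:=\{r_nT_n:n\ge j\}$. After relabelling, which preserves the hypotheses, $X_j=r_jT_j$. Put $\theta:=(\beta-\rho)/4$ and $b:=\beta-\theta$. With $Q_{k,n}$ as in Definition 4.1, set
$$\Psi_j(z^*):=\sum_{k\ge1}2^{-k}\min\{1,d(z^*,Q_{k,j})\},\qquad\phi_j:=\min\Big\{1,\ \frac{m_j^++\Psi_j+1/j}{b}\Big\}.$$
Let $g$ and $f$ be given by the lemma. On $C$ we have $\phi_j\to0$ pointwise, so $C\subset\partial^Ff(0)$.

Let $0\le\lambda\le\lambda_0:=\theta/(\rho+4L)$, $e\in T_j$, $u\in B$ and $y:=r_j(e+\lambda u)$. For large $j$ we have $\Delta(y)\ge r_j(\beta-2L\lambda)\ge br_j$. Thus the first entry of the maximum in Lemma 3.1(b), with $x=r_je$, is at most
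$$r_j\big(\rho-\beta+(\rho+4L)\lambda+1/j\big)\le-2\theta r_j .$$
If $\phi_j(z^*)<1$, then $\phi_j(z^*)\Delta(y)\geq r_j(\langle z^*,e\rangle+\Psi_j(z^*)+1/j)$. Consequently
$$\frac{f(y)}{r_j}\le\max\Big\{-2\theta,\ \sup_{z^*\in K}\big(\lambda\langle z^*,u\rangle-\Psi_j(z^*)\big)-\frac1j\Big\}. \tag{4.1}$$
For $\lambda=0$ this gives $f(r_je)<0$, so $0$ is not a local minimizer.

Let $x^*\in K\setminus C$. There are $k$ and $\varepsilon\in(0,1]$ with $d(x^*,Q_{k,j})>\varepsilon$ for all $j$. By (2.2), choose $u_j\in B$ with $\sigma_{Q_{k,j}}(u_j)\le\langle x^*,u_j\rangle-\varepsilon$ (any $u_j$ will do if $Q_{k,j}$ is empty). For all $z^*\in K$,
$$\langle z^*,u_j\rangle\le\langle x^*,u_j\rangle-\varepsilon+(2\rho+1)\min\{1,d(z^*,Q_{k,j})\}.$$
This follows from (2.2) if the distance is less than $1$, and from $\|z^*-x^*\|\le2\rho$ otherwise.

Fix $\lambda:=\min\{\lambda_0,2^{-k}/(2\rho+1)\}$. Take $e_j\in T_j$ with $\langle x^*,e_j\rangle=m_j(x^*)$ and put $w_j:=e_j+\lambda u_j$. Since $\lambda|\langle x^*,u_j\rangle|\le\theta$, (4.1) gives, for large $j$,
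$$\langle x^*,w_j\rangle-f(r_jw_j)/r_j\ge m_j(x^*)+\min\{\theta,\lambda\varepsilon\}.$$
By (2.1), $x^*\notin\partial^Ff(0)$. In view of (1.1), $\partial^Ff(0)=C$. □

The converse statements will come from the following observation.

**Lemma 4.2** *Let $f=g-h$, with $g$ continuous and convex and $D+\rho B^*\subset\partial g(0)$. If $0$ is not a local sharp minimizer of $f$, there are unit vectors $u_n$ and $r_n\to0_+$ such that*
$$\liminf_n\Delta(r_nu_n)/r_n\ge\rho,\qquad\limsup_n\langle x^*,u_n\rangle\le0\quad\forall x^*\in\partial^Ff(0).$$

**Proof.** Choose them so that $\limsup_nf(r_nu_n)/r_n\le0$. Then use $f\ge\rho\|\cdot\|-\Delta$ and (2.1). □

**Theorem 4.1** *(a) If $0\le\rho<\omega(h)$ and $A\subset D+\rho B^*$, then $\mathcal R(h,A)$ is the family of all admissible subsets of $A\boxminus D$.*

*(b) Suppose $E$ has an infinite dimensional closed subspace $Y$ with separable dual. If $\rho>\omega(h)$ and $A=D+\rho B^*$, then some nonempty weak\* compact convex subset of $A\boxminus D$ is not in $\mathcal R(h,A)$.*

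**Proof.** (a) One inclusion is Lemma 4.1. For the other, take $\beta\in(\rho,\omega(h))$, a weakly null sequence $(e_n)$ in $B$ and $r_n\to0_+$ with $\Delta(r_ne_n)\ge\beta r_n$. Apply Proposition 4.1 with $T_n=\{e_n\}$.

(b) Here $K=\rho B^*$. Let $G\subset Y^*$ be compact, convex and symmetric, with dense span, and put $C:=\{x^*\in\rho B^*:x^*|_Y\in G\}$. This set is weak* compact, convex and symmetric. As the restriction map is open, $C$ has empty interior and dense span. If $C\in\mathcal R(h,A)$, Lemma 4.2 applies, and the sequence $(u_n)$ it provides is weakly null. Hence $\omega(h)\ge\rho$, a contradiction. □

## 5 Prescribing the three subdifferentials.

By a *triple* we mean $(A,D,C)$, where $A,D$ are nonempty weak* compact convex sets and $C$ is a closed convex subset of $A\boxminus D$. It is *realized* if there are continuous convex $g,h$ with
$$\partial g(0)=A,\qquad\partial h(0)=D,\qquad\partial^F(g-h)(0)=C.$$

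The space $E$ has the *DP\* property* [3] if $\langle v_n,e_n\rangle\to0$ whenever $(e_n)$ is weakly null and $(v_n)$ is weak* null. For separable spaces this is the Schur property. Thus $\ell_1$ has it, while $L_1[0,1]$ and $C[0,1]$ do not.

**Theorem 5.1** *(a) All triples with $C$ separable are realized if, and only if, $E$ is infinite dimensional.*

*(b) All triples with $C$ admissible are realized if, and only if, $E$ fails the DP\* property. The same holds with "weak\* compact" in place of "admissible".*

*(c) The set $C$ is weak\* closed in every realized triple if, and only if, $E$ is reflexive.*

**Proof.** Given a triple, fix $\rho$ with $A\subset D+\rho B^*$. Suppose $(v_n)$ is weak* null, $e_n\in B$ and $|\langle v_n,e_n\rangle|\ge c>0$. Following a device of [2], [3], put
$$h(x):=\sigma_D(x)+M\sup_n\big(|\langle v_n,x\rangle|-n^{-2}\big)^+,\qquad\text{where }\beta:=Mc/2>\rho .$$
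The second term has zero directional derivative at $0$, so $\partial h(0)=D$. Moreover $\Delta(\pm e_n/n)\ge\beta/n$ for large $n$. By Proposition 4.1 with $T_n=\{\pm e_n\}$, the triple is realized provided $C$ is admissible and $(e_n)$ tends to $0$ pointwise on $C$.

(a) In finite dimensions $\gamma(h)=0$ for every $h$, by Lemma 2.1, so $(\{0\},\{0\},\emptyset)$ is not realized.

In infinite dimensions, the Josefson–Nissenzweig theorem [6] provides a weak* null sequence $(v_n)$ of unit vectors. For each finite dimensional subspace $F\subset E^*$ we have $\liminf_nd(v_n,F)\ge1/2$. Indeed, if along a subsequence $\|v_n-w_n\|\le a$ and $w_n\to w$ in $F$, then $\|w\|\le a$, whence $1\le2a$.

Let $(F_n)$ be increasing finite dimensional subspaces with $C\subset\operatorname{cl}\bigcup_nF_n$. After passing to a subsequence of $(v_n)$, we find $e_n\in B$ annihilated by $F_n$ with $\langle v_n,e_n\rangle\ge1/3$. Then $(e_n)$ tends to $0$ pointwise on $C$.

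(b) If DP* fails, we can take $(e_n)$ weakly null above. Conversely, take $w\in E$ and $w^*\in E^*$ with $\langle w^*,w\rangle=1$, and suppose $(B^*,\{0\},B^*\cap w^\perp)$ is realized. Apply Lemma 4.2 with $\rho=1$. The sequence $e_n:=u_n-\langle w^*,u_n\rangle w$ is weakly null. Any $v_n\in\partial h(r_nu_n)$ form a weak* null sequence, since $\partial h(0)=\{0\}$. As $\langle v_n,u_n\rangle\ge h(r_nu_n)/r_n$, we get $\liminf_n\langle v_n,e_n\rangle\ge1$. So DP* fails.

(c) If $E$ is reflexive, closed convex sets are weak* closed. Otherwise $E^*$ has a separable nonreflexive closed subspace. By Šmulian's theorem, it contains a decreasing sequence of nonempty bounded closed convex sets with empty intersection. One of them is not weak* closed. It occurs in a realized triple by (a), with $A$ a ball and $D=\{0\}$. □

It remains to see when every closed convex set is admissible. A space is *weakly compactly generated* (WCG) if it is the closed span of a weakly compact set. We use the following known facts.

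- **(F1)** If $E^*$ is weakly Lindelöf, then $E$ is Asplund, i.e. its separable subspaces have separable duals [7].
- **(F2)** A WCG Asplund space has a biorthogonal system $(e_i,e_i^*)_{i\in I}$ such that the $e_i$ have dense span in $E$ and the $e_i^*$ have dense span in $E^*$ [9, Ch. 6].
- **(F3)** If $E$ does not contain $\ell_1$, the closed convex hull of a weak* compact subset of $E^*$ is weak* compact [10].
- **(F4)** A Banach space is weakly Lindelöf if it has a subset with dense span on which every continuous linear functional has countable support [9, Ch. 5].
- **(F5)** If $Y$ is separable and $Y^*$ is not, then $Y^*$ has a biorthogonal system of cardinality $\mathfrak c$ [16].

In (F2) we normalize $\|e_i^*\|=1$. Then every weak* neighborhood of $0$ contains all but finitely many $e_i^*$.

**Proposition 5.1** *Every closed convex subset $C$ of $E^*$ is admissible under each of the following assumptions:*

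*(a) $E^*$ is WCG, in particular $E$ is reflexive or $E^*$ is separable;*

*(b) $E$ is WCG and $E^*$ is weakly Lindelöf.*

**Proof.** We may assume $C\ne\emptyset$. Fix $k$ and put $C_k:=\{x^*:d(x^*,C)\le1/k\}$. It suffices to find increasing weak* compact convex sets $Q_{k,n}\subset C_k$ with $C\subset\operatorname{cl}\bigcup_nQ_{k,n}$. In case (a), take $Q_{k,n}:=nW\cap C_k$, where $W$ is weakly compact, convex and symmetric, with dense span.

In case (b), take the system given by (F1) and (F2). For $\xi\in E^{**}$ and $\delta>0$, the set of those $e_i^*$ with $|\langle\xi,e_i^*\rangle|\ge\delta$ is closed and discrete in the weak topology, hence countable. So $\operatorname{supp}\xi:=\{i:\langle\xi,e_i^*\rangle\neq0\}$ is countable.

Let $W$ be the set of finite rational combinations of the $e_i^*$, and let $S:=W\cap C_k$. Then $C\subset\operatorname{cl}S$. For $t\in W\setminus C_k$, choose $\xi_t\in E^{**}$ strictly separating $t$ from $C_k$. Write $\operatorname{supp}\xi_t$ as the union of an increasing sequence of finite sets $N_{t,n}$.

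Write $t\preceq w$ if $t$ is obtained from $w\in W$ by deleting some terms, possibly none. Enumerate $\mathbb Q$, and let $S_n$ be the set of $w\in S$ such that:

- $w$ has at most $n$ terms, with coefficients among the first $n$ rationals;
- for every $t\preceq w$ with $t\notin C_k$, there is $i\in N_{t,n}$ with $\langle w-t,e_i\rangle\ne0$.

The sets $S_n$ are bounded and increasing. Their union is $S$, because a given $w\in S$ has only finitely many such $t$, and $\langle\xi_t,w-t\rangle\ne0$ for each of them.

Let a net $(w_a)$ in $S_n$ weak* converge to $t$. The numbers $\langle w_a,e_i\rangle$ lie in a fixed finite set, so for each $i$ they are eventually equal to $\langle t,e_i\rangle$. Hence $t\in W$, and eventually $t\preceq w_a$. If $t\notin C_k$, then eventually the coordinates of $w_a$ and $t$ also agree on $N_{t,n}$, contrary to the definition of $S_n$. Thus the weak* closure of $S_n$ lies in $C_k$. By (F3), we may take its closed convex hull as $Q_{k,n}$. □

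**Theorem 5.2** *Let $E$ be infinite dimensional.*

*(a) If $E^*$ is WCG, all triples are realized.*

*(b) If all triples are realized, $E$ is Asplund.*

*(c) If $E$ is WCG, all triples are realized if, and only if, $E^*$ is weakly Lindelöf.*

**Proof.** In (a) and in the "if" part of (c), $E^*$ is weakly Lindelöf (WCG spaces are), so $E$ is Asplund. Let $(v_n)$ be a Josefson–Nissenzweig sequence and choose $x_n\in B$ with $\langle v_n,x_n\rangle\ge1/2$. We may assume $(x_n)$ weakly Cauchy. Choose $n(m)>m$ with $|\langle v_{n(m)},x_m\rangle|\le1/4$. The sequences $(x_{n(m)}-x_m)$ and $(v_{n(m)})$ show that DP* fails. Now apply Proposition 5.1 and Theorem 5.1(b).

Suppose all triples are realized. By Lemma 4.1, every closed convex subset of $B^*$ is a weak* $K_{\sigma\delta}$ set. Let $Y\subset E$ be a separable closed subspace. For a closed subspace $Z$ of $Y^*$, restriction maps $\{x^*\in B^*:x^*|_Y\in Z\}$ onto the unit ball of $Z$. That ball is thus a continuous image of a $K_{\sigma\delta}$ set in the weak* compact metrizable ball of $Y^*$, hence analytic. There are at most $\mathfrak c$ such analytic sets. If $Y^*$ were nonseparable, (F5) would give $2^{\mathfrak c}$ subspaces $Z$. This proves (b).

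If in addition $E$ is WCG, take the system of (F2). Suppose some $\xi\in E^{**}$ has uncountable support. After changing its sign if necessary, some set $C=\{x^*\in B^*:\langle\xi,x^*\rangle\ge\delta\}$ with $\delta>0$ contains uncountably many $e_i^*$. Any countable family of weak* compact sets covering $C$ has a member containing infinitely many $e_i^*$, hence containing $0$. As $C$ is a $K_{\sigma\delta}$ set, $0\in C$, which is absurd. By (F4), $E^*$ is weakly Lindelöf. □

Thus, for separable infinite dimensional $E$, all triples are realized exactly when $E^*$ is separable. They are not all realized in the Asplund space $c_0(I)$ when $I$ is uncountable.

Lemma 2.1, Theorem 4.1 and Proposition 5.1 also give a dichotomy for an individual function.

**Corollary 5.1** *Let $E$ be reflexive or have a separable dual, and let $D=\partial h(0)$ be compact. Exactly one of the following holds:*

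*(i) $\partial h$ is gap-continuous at $0$, and $\mathcal R(h,A)=\{A\boxminus D\}$ for every $A$;*

*(ii) $\gamma(h)>0$, and $\mathcal R(h,A)$ consists of all closed convex subsets of $A\boxminus D$ whenever $A\subset D+\rho B^*$ with $0\le\rho<\gamma(h)/2$.*

For the norm on $\ell_2$ built in [12], the second alternative holds at every point outside an Aronszajn null set.

## 6 A universal d.c. function.

So far $g$ has depended on the set to be obtained. Daniilidis, Deville and Tapia-García [5] constructed a locally Lipschitzian function on $\mathbb R^n$ whose Clarke subdifferential takes every convex body as a value. By a different method, we obtain a result of that kind for the Fréchet subdifferential of a d.c. function.

**Theorem 6.1** *Let $Y$ be an infinite dimensional Banach space with separable dual, let $Z$ be the unit ball of $Y^*$, and let $E=Y\times\mathbb R$. There are continuous convex functions $g,h$ on $E$ such that*
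$$\partial g(0,t)\boxminus\partial h(0,t)=Z\times\{0\}\qquad\text{for all }t\in\mathbb R,$$
*while for every nonempty closed convex $C\subset Z$ there is $t$ with $\partial^F(g-h)(0,t)=C\times\{0\}$.*

**Proof.** Let $s$ range over the nonempty finite sequences of positive integers. Write $sn$ for $s$ followed by $n$, and put $r_s:=2^{-|s|}$, where $|s|$ is the length of $s$. We attach three objects to each $s$.

Fix a countable dense set $Z_0\subset Z$. Let $P_s$, for $|s|=1$, enumerate the nonempty finite subsets of $Z_0$. Let $(P_{sn})_n$ enumerate the nonempty finite sets $P\subset Z_0$ with $P_s\subset P+r_sZ$.

Choose open intervals $I_s$ of length at most $r_s$, pairwise disjoint for fixed $|s|$, and points $t_s\in I_s$, such that $\operatorname{cl}I_{sn}\subset I_s\setminus\{t_s\}$. Then $t_{s'}\in I_s$ only if $s'$ equals or extends $s$.

By [11, Thm. 1.f.4] there is a biorthogonal sequence $(e_n,v_n)$ with $\|e_n\|=1$, $\|v_n\|\le20$, and dense spans in $Y$ and $Y^*$. So $(e_n)$ is weakly null and $(v_n)$ is weak* null. Assign distinct pairs $(e_s,v_s)$ of this sequence to the indices $s$ in such a way that $\sigma_{P_s}(e_s)\le r_s$.

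Put $H_s(y,t):=4\langle v_s,y\rangle-(t-t_s)^2-r_s$ and $H:=\sup_sH_s^+$, and define
$$h(y,t):=t^2+H(y,t),\qquad g(y,t):=t^2+\max\Big\{\|y\|,\ \sup_s\big(\sigma_{P_s}(y)+H_s(y,t)\big)\Big\}.$$
Both functions are convex, because $t^2+H_s$ is affine. They are continuous, because $0\le H\le80\|y\|$ and $t^2+\|y\|\le g\le t^2+\|y\|+H$. Since $r_s>0$ and $(v_s)$ is weak* null, all directional derivatives of $H$ at $(0,t)$ vanish. Hence $\partial g(0,t)=Z\times\{2t\}$ and $\partial h(0,t)=\{(0,2t)\}$, which gives the first assertion. Also $f:=g-h$ vanishes on $\{0\}\times\mathbb R$.

Let $(c_i)$ be dense in $C$. We can choose successive extensions $s_1,s_2,\dots$, with $|s_m|=m$, such that the Hausdorff distance from $P_{s_m}$ to $\{c_1,\dots,c_m\}$ is at most $2^{-m-1}$. Let $t$ be the common point of the intervals $I_{s_m}$.

Fix $i\le m$, and let $(y,t')$ be close enough to $(0,t)$. If $H_s(y,t')>0$, then $(t'-t_s)^2<80\|y\|$, so $t_s\in I_{s_m}$. Thus $s$ equals or extends $s_m$, and
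$$d(c_i,P_s)\le2^{-m-1}+\sum_{l\ge m}2^{-l}\le3\cdot2^{-m}.$$
It follows that $f(y,t')\ge\langle c_i,y\rangle-3\cdot2^{-m}\|y\|$ when $H(y,t')>0$. When $H(y,t')=0$ we have $f(y,t')\ge\|y\|$. Therefore $(c_i,0)\in\partial^Ff(0,t)$ for all $i$, and $C\times\{0\}\subset\partial^Ff(0,t)$.

Now let $z^*\in Z\setminus C$ and $0<\varepsilon<d(z^*,C)$. For large $m$ and $s=s_m$, applying (2.2) to the convex hull of $P_s$ gives $u_m$ with $\|u_m\|\le1$ and $\sigma_{P_s}(u_m)\le\langle z^*,u_m\rangle-\varepsilon$. Put $\lambda:=1/160$ and $y_m:=r_s(e_s+\lambda u_m)$. Then
$$H_s(y_m,t)\ge2r_s,\qquad H_{s'}(y_m,t)\le r_s/2\ \ (s'\ne s),\qquad\|y_m\|\le5r_s/4 .$$
Consequently
$$f(y_m,t)/r_s\le\max\{-1/4,\ \sigma_{P_s}(e_s+\lambda u_m)\}\le r_s+\lambda\langle z^*,u_m\rangle-\lambda\varepsilon,$$
the last expression being at least $-3\lambda$. Since $\langle z^*,e_{s_m}\rangle\to0$, (2.1) shows that $(z^*,0)\notin\partial^Ff(0,t)$. Inclusion (1.1) completes the proof. □

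**Remark.** The loss of one dimension cannot be avoided. If $\partial^F(g-h)(x)$ has nonempty interior, so does $\partial g(x)$. The interiors of the sets $\partial g(x)$ are pairwise disjoint, since $x^*\in\operatorname{int}\partial g(x)$ makes $x$ the unique minimizer of $g-x^*$. So, when $E^*$ is separable, only countably many values of $\partial^F(g-h)$ have interior points.

## 7 Application to optimality conditions.

For the formula itself, gap-continuity is the exact hypothesis. For the sufficient condition of [1, Cor. 6.1], in the convex case, the exact hypothesis is weaker.

**Theorem 7.1** *For a continuous convex function $h$ on a Banach space, the following assertions are equivalent:*

*i) $\omega(h)=0$;*

*ii) for every continuous convex $g$ with $0\in\operatorname{int}\partial^F(g-h)(0)$, the point $0$ is a local sharp minimizer of $g-h$;*

*iii) for every such $g$, the point $0$ is a local minimizer of $g-h$.*

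**Proof.** Assume i), and let $\rho B^*\subset\partial^F(g-h)(0)$ with $\rho>0$. By (1.1), $D+\rho B^*\subset\partial g(0)$. If $0$ were not a local sharp minimizer, Lemma 4.2 would produce a weakly null sequence showing that $\omega(h)\ge\rho$. So i) implies ii), which implies iii).

If $\omega(h)>0$, take $0<\rho<\omega(h)$, $A=D+\rho B^*$ and $C=\rho B^*$. Proposition 4.1, used as in Theorem 4.1(a), gives a function $g$ contradicting iii). □

**Example.** On the Hilbert space $\mathbb R\times\ell_2$, let
$$h(t,y):=\max\Big\{t,\ \|y\|,\ \sup_n\big(t+y_n/2-1/n\big)\Big\}.$$
Here $q(t,y)=\max\{t,\|y\|\}$ and $\Delta(t,y)\le t^+$, so $\omega(h)=0$. For the unit vectors $e_n$ of $\ell_2$ and $r>0$ we have $\Delta(r,re_n)\ge r/2-1/n$, so $\gamma(h)>0$. Thus the test for sharp minimizers is valid for every $g$, although equality in (1.1) fails for $g=q$. The example also shows that compactness of $D$ is needed in Lemma 2.1(b).
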